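# A Note on the Best Convergence Rate of the Homogeneous Algorithm for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Wu and Ye proved that the homogeneous and self-dual algorithm converges quadratically on every linear program, feasible or not. We determine how far this extends to the homogeneous algorithm of Andersen and Ye for monotone linear complementarity problems. To each problem, feasible or not, we attach an integer $\nu$, which is zero for linear programs. If $\nu=0$, the predictor-corrector method converges quadratically. If $\nu\ge1$, no centering parameters in $[0,1]$ and step lengths in $(0,1]$ that keep the iterates in a fixed wide neighborhood achieve an asymptotic gap reduction factor below $(1+1/\sqrt{\nu+1})^{-2}$ per Newton step. This constant is sharp on every such problem. An explicit infeasible problem requires $\Omega(\sqrt n\ln(1/\varepsilon))$ such steps even when no neighborhood is imposed, which matches the known upper bound. Finally, a cubic predictor restores quadratic convergence on every monotone problem.

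**Key words:** Linear complementarity, convex quadratic programming, homogeneous algorithm, infeasibility, lower bound, quadratic convergence.

## 1 Introduction

Consider the monotone linear complementarity problem

$$(LCP)\qquad s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0,$$

where $q\in R^n$ and $x^TMx\ge0$ for all $x\in R^n$. The problem is feasible if the first two conditions can be met, and it then has a solution [2, Theorem 3.1.2]. The optimality conditions of a convex quadratic program have this form. For a linear program (LP), $M$ is skew-symmetric. We say that $\theta_k\to0$ quadratically if $\theta_{k+1}=O(\theta_k^2)$, and we include finite termination.

Local convergence results for interior-point algorithms usually rest on one or both of two assumptions:

(A0) (LCP) is feasible.

(A1) (LCP) has a solution with $x+s>0$.

Under (A1), and from a strictly feasible start, Ye and Anstreicher [17] proved quadratic convergence of the predictor-corrector method of [7]. Monteiro and Wright [8] showed that methods of this kind converge only linearly when (A0) holds and (A1) fails. Mizuno [6], Sturm [13], and Stoer, Wechs and Mizuno [12] obtained superlinear convergence without (A1) by using other steps. All of these results need (A0).

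For LP, Wu, Wu and Ye [15] removed (A0). They proved that the homogeneous and self-dual algorithm of [18] always converges quadratically, so that the original variables of an infeasible LP diverge quadratically. Ye [16] and Andersen and Ye [1] extended the homogeneous model to (LCP), with the iteration bound $O(\sqrt n\ln(1/\varepsilon))$. Their model is now used to detect infeasibility in quadratic programming solvers [3, 10]. We know of no analysis of the best local rate of their algorithm on infeasible problems.

We show that this rate is determined by one integer. Let $\mathcal S$ be the solution set of (LCP) if (LCP) is feasible, and the solution set of the same problem with $q=0$ otherwise. Put

$$J=\{j:\ x_j=s_j=0\ \text{ for all }(x,s)\in\mathcal S\},\qquad \nu=\#J,\qquad \rho=\Big(1+\frac1{\sqrt{\nu+1}}\Big)^{-2}.$$

Let $\theta_k$ be the normalized gap of the homogeneous model, started from the all-ones point. We prove the following.

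i. If $\nu\ge1$, then $\theta_k\ge c\rho^k$ after any $k$ Newton steps whose iterates lie in a fixed wide neighborhood. The centering parameters in $[0,1]$ and step lengths in $(0,1]$ are arbitrary, and $c>0$ depends only on the problem and the neighborhood (Theorem 5).

ii. On every problem with $\nu\ge1$, every rate in $(\rho,1)$ is attained in some wide neighborhood (Theorem 6).

iii. For each $n\ge2$, one infeasible problem with entries $0,\pm1$ requires $\sqrt{(n-1)/8}\,\ln(1/\varepsilon)$ such steps to reach $\theta_k\le\varepsilon$, even if the iterates need only be positive (Proposition 7).

iv. The predictor-corrector method converges quadratically if and only if $\nu=0$. With a cubic predictor it does so on every monotone problem (Theorems 8 and 9).

The dependence on $\nu$ comes from homogenization. For $M=I$ and $q=0$, ordinary Newton steps follow the central path and divide the gap by four each time. In the homogeneous model, the best factor for this problem is about $1-2/\sqrt n$.

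For comparison, Todd and Ye [14] proved an $\Omega(n^{1/3})$ lower bound for long-step LP algorithms. Mut and Terlaky [9] obtained exponents arbitrarily close to $1/2$ for one predictor-corrector variant. Those bounds concern a constant reduction of the gap, while (iii) matches the upper bound in both $n$ and $\varepsilon$. Our bounds use the quadratic term of the model and say nothing about the worst case for LP.

## 2 The homogeneous algorithm for LCP

Write $\langle x,y\rangle=x^T(M+M^T)y/2$, and let $|x|=\langle x,x\rangle^{1/2}$ be the associated seminorm. The Euclidean norm is $\|\cdot\|$, the componentwise product is $\circ$, and $e$ is a vector of ones. Put

$$r=e-Me-q,\qquad r_0=1+|e|^2+q^Te.$$

Let $\mathcal A$ be the affine space of points $z=(v,\theta)$, with $v=(x,\tau,s)$, such that

$$s=Mx+q\tau+r\theta,\qquad r^Tx+r_0\tau=n+1.\tag{1}$$

For $\tau>0$, the slack variable of $\tau$ is

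$$\kappa=r_0\theta-q^Tx-|x|^2/\tau.\tag{2}$$

Define $w=(w_0,\dots,w_n)$ by

$$w_0=\tau\kappa=\tau(r_0\theta-q^Tx)-|x|^2,\qquad w_j=x_js_j\quad(1\le j\le n).$$

These are polynomials on $\mathcal A$, and (1) gives

$$w_0+w_1+\dots+w_n=(n+1)\theta.\tag{3}$$

Let $\mathcal F^0=\{z\in\mathcal A:v>0,\ w_0>0\}$. The all-ones point $z^0$ lies in $\mathcal F^0$ and has $w=e$. A continuous curve in $\mathcal A$ that starts in $\mathcal F^0$ and keeps $w>0$ stays in $\mathcal F^0$, because $w_0\le0$ wherever $\tau=0$.

Let $z\in\mathcal F^0$, and let $d=(d_x,d_\tau,d_s,d_\theta)$ be parallel to $\mathcal A$. Denote the derivatives of $\kappa$ and $w$ along $d$ by $d_\kappa$ and $g$. From (1) and (2),

$$d_x^Td_s+d_\tau d_\kappa=|d_x-x\,d_\tau/\tau|^2\ge0.\tag{4}$$

With the index $0$ standing for the pair $(\tau,\kappa)$, this implies

$$\sum_{j=0}^n w_j\Big[\Big(\frac{(d_x)_j}{x_j}\Big)^2+\Big(\frac{(d_s)_j}{s_j}\Big)^2\Big]\le\sum_{j=0}^n\frac{g_j^2}{w_j}.\tag{5}$$

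The Newton direction with centering parameter $\gamma\in[0,1]$ is the direction parallel to $\mathcal A$ that satisfies

$$d_\theta=-(1-\gamma)\theta,\qquad s\circ d_x+x\circ d_s=\gamma\theta e-x\circ s.\tag{6}$$

This is a square linear system. A solution of its homogeneous version has $g=0$ by (3), and so vanishes by (5). Hence the system is nonsingular. Also by (3), the solution of (6) satisfies $g_0=\gamma\theta-w_0$.

A *Newton run* is a finite or infinite sequence $z^0,z^1,\dots$ in $\mathcal F^0$ with $z^{k+1}=z^k+\alpha_kd^k$, where $0<\alpha_k\le1$ and $d^k$ solves (6) at $z^k$ for some $\gamma_k\in[0,1]$. This is the scheme of [1], in which the residual and the gap fall at the same rate and $\kappa$ is recomputed from (2) after each step. Our lower bounds do not cover variants that update $\kappa$ linearly or modify the direction.

We use the narrow and wide neighborhoods

$$\mathcal N(\beta)=\{z\in\mathcal F^0:\theta\le1,\ \|w-\theta e\|\le\beta\theta\},\qquad \mathcal W(\sigma)=\{z\in\mathcal F^0:\theta\le1,\ w\ge\sigma\theta e\},$$

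where $\beta,\sigma\in(0,1)$. An iteration of the *predictor-corrector method* starts in $\mathcal N(1/4)$. The predictor follows the direction with $\gamma=0$ for as long as it stays in $\mathcal N(1/2)$, and the method stops if $\theta=0$ is reached. Otherwise a corrector step with $\gamma=\alpha=1$ follows.

The next bound is essentially known [1, 7, 16]. We include a proof because we need its estimates.

**Theorem 1.** *Each corrector step returns to $\mathcal N(1/4)$, and each predictor step has length at least $1/(2\sqrt{n+1})$. Thus $\theta\le\varepsilon$ after $O(\sqrt n\ln(1/\varepsilon))$ iterations.*

*Proof.* Along a Newton direction,

$$w(\alpha)=(1-\alpha)w+\alpha\gamma\theta e+\alpha^2p,$$

where $p_j=(d_x)_j(d_s)_j$ for $j\ge1$. By (3) and (4), $p_0=-d_x^Td_s\le d_\tau d_\kappa$. Hence $p_j\le g_j^2/(4w_j)$ for every $j\ge0$. Since the $p_j$ sum to zero,

$$\|p\|\le\sqrt2\sum_{j=0}^n\max(p_j,0)\le\frac{\sqrt2}4\sum_{j=0}^n\frac{(\gamma\theta-w_j)^2}{w_j}.\tag{7}$$

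For a corrector from $\mathcal N(\beta)$ with $\beta\le1/2$, this gives $\|p\|\le\beta^2\theta$. So $w$ stays positive along the step, which ends in $\mathcal N(\beta^2)$.

A predictor from $\mathcal N(1/4)$ stays in $\mathcal N(1/2)$ as long as $\alpha<1$ and

$$\alpha^2\|p\|\le(1-\alpha)\theta/4.\tag{8}$$

By (3) and (7), $\|p\|\le(n+1)\theta/2$. Therefore (8) holds for $\alpha\le1/(2\sqrt{n+1})$. □

## 3 The limiting partition and an equivalent scaled system

From now on, the constants in $O(\cdot)$ depend only on $M$, $q$ and $\sigma$. For positive quantities, $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. We use Hoffman's bound [5]: the distance from a point to a nonempty polyhedron is at most a constant times its violation of the defining linear constraints.

If (LCP) has a solution $(x^*,s^*)$, then every feasible pair satisfies $x^Ts=|x-x^*|^2+s^Tx^*+x^Ts^*$. Hence

$$\mathcal S=\{(x,s)\ge0:\ s=Mx+q,\ (M+M^T)(x-x^*)=0,\ s^Tx^*+x^Ts^*=0\}.\tag{9}$$

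If (LCP) is infeasible, then

$$\mathcal S=\{(x,s)\ge0:\ s=Mx,\ (M+M^T)x=0\}.\tag{10}$$

The $x$-parts of the cone (10) are exactly the vectors $y\ge0$ with $M^Ty\le0$, because such a vector has $y^TMy\le0$. By Farkas' lemma, one of them has $q^Ty<0$.

In both cases $\mathcal S$ is convex. Fix $(x^*,s^*)\in\mathcal S$ with maximal support, and with $q^Tx^*<0$ in the infeasible case. Let $B$ and $N$ be the supports of $x^*$ and $s^*$. Then $(B,N,J)$ is a partition of $\{1,\dots,n\}$. Define

$$u=\begin{cases}x-\tau x^*&\text{if (LCP) is feasible,}\\ x&\text{otherwise,}\end{cases}\qquad\qquad h=\kappa+\frac{|u|^2}{\tau}.$$

By (2), $h$ is a linear function of $z$, and

$$w_0=\tau h-|u|^2.\tag{11}$$

The first lemma adapts estimates of [4, 8] to the homogeneous model.

**Lemma 2.** *On $\mathcal W(\sigma)$ we have $|u|=O(\sqrt\theta)$ and, componentwise,*

$$x_B,\,s_N\asymp1,\qquad x_J,\,s_J\asymp\sqrt\theta,\qquad x_N,\,s_B\asymp\theta.$$

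*If (LCP) is feasible, then $\tau\asymp1$ and $h\asymp\theta$. Otherwise $\tau\asymp\theta$ and $h\asymp1$.*

*Proof.* Equations (1) and (2) give

$$e^Tx+\tau+e^Ts+\kappa=(n+1)(1+\theta)-|x-\tau e|^2/\tau,$$

so all variables are $O(1)$. In the feasible case they also give

$$s^Tx^*+x^Ts^*+\kappa+|u|^2/\tau=(r^Tx^*+r_0)\theta.$$

In the infeasible case $M^Tx^*=-s^*$, and they give

$$s^Tx^*+x^Ts^*+(-q^Tx^*)\tau=(r^Tx^*)\theta.$$

All terms on the left are nonnegative. Thus $s_B$ and $x_N$ are $O(\theta)$, as is $\kappa$ in the first case and $\tau$ in the second. Since every $w_j\asymp\theta$, these variables are $\asymp\theta$ and their partners are $\asymp1$.

In the feasible case the identity above gives $|u|^2=O(\theta)$. In the infeasible case this follows from $|u|^2<\tau h$ and $h=O(1)$. Now (11) gives $\tau h\asymp\theta$, which proves the claims about $h$.

Finally, $(x,s)/\tau$ violates the constraints in (9) by $O(\sqrt\theta)$ in the feasible case. In the infeasible case, $(x,s)$ violates those in (10) by $O(\sqrt\theta)$. Hoffman's bound gives $x_J,s_J=O(\sqrt\theta)$, and $w_j\ge\sigma\theta$ gives the reverse estimate. □

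Put $t=\sqrt\theta$. By Lemma 2, each coordinate of $v$ has an *order* $a_i\in\{0,1,2\}$ such that $v_i\asymp t^{a_i}$. The orders of $x_j$ and $s_j$ sum to two. Define scaled variables $\hat v=(\hat x,\hat\tau,\hat s)$ by

$$v=D(t)\hat v,\qquad D(t)=\mathrm{Diag}(t^{a_i}).$$

Then $\hat v\asymp1$ on $\mathcal W(\sigma)$. Stoer and Wechs [11] used this kind of scaling for solvable problems.

**Lemma 3.** *For $t>0$, equations (1) with $\theta=t^2$ are equivalent to a system $C(t)\hat v=\ell(t)$ whose coefficients are polynomials in $t$, with the following properties.*

i. *A fixed set of $n+1$ columns of $C(t)$ forms an identity matrix. If $\nu=0$, only even powers of $t$ occur in the system.*

ii. *Each equation of $C(0)\hat v=\ell(0)$ involves coordinates of a single order. The equations of order one have zero right-hand side.*

iii. *Let $H(\hat v,t)$ be the Jacobian with respect to $\hat v$ of $\Phi(\hat v,t)=(C(t)\hat v-\ell(t),\ \hat x\circ\hat s)$. Then $H^{-1}=O(1)$ at all scaled points of $\mathcal W(\sigma)$.*

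*Proof.* Write (1) as $Cv=\ell^0+\theta\ell^1$. The matrix $C$ has full row rank, because the Newton system is nonsingular. Sort its columns by increasing order and pass to reduced row echelon form. A row whose pivot has order $a$ then involves only coordinates of order at least $a$. Substitute $v=D(t)\hat v$ and divide that row by $t^a$. Its left side becomes polynomial in $t$, and its right side becomes $t^{-a}\ell^0_i+t^{2-a}\ell^1_i$.

By Theorem 1, $\mathcal W(1/2)$ contains points with $t\to0$, and the left side is bounded at these points. Hence $\ell_i^0=0$ whenever $a>0$. This gives the polynomial system, together with (i) and (ii).

For (iii), consider an equation $Hy=f$. Using the identity columns, choose $y^1=O(\|f\|)$ that satisfies its first $n+1$ rows. Then $d=(D(t)(y-y^1),0)$ is parallel to $\mathcal A$. The remaining rows show that $g_j=O(\theta\|f\|)$ for $j\ge1$, and (3) gives the same bound for $g_0$. Now (5) yields $y-y^1=O(\|f\|)$. □

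## 4 The best rate of convergence

In this section $\nu\ge1$. We first show that the quadratic term in (11) is essentially the part of the gap that belongs to $J$.

**Lemma 4.** *Let $z\in\mathcal W(\sigma)$, let $d$ solve (6), and let $d_u$ be the derivative of $u$ along $d$. Then*

$$|u|^2=x_J^Ts_J+O(\theta^{3/2}),\qquad 2\langle u,d_u\rangle=\gamma\nu\theta-|u|^2+O(\theta^{3/2}).$$

*Proof.* We have $Mu=s-\tau s^*-r\theta$ in the feasible case, and $Mu=s-\tau q-r\theta$ otherwise. In both cases Lemma 2 gives

$$u_N=O(t^2),\qquad (Mu)_B=O(t^2),\qquad u_J=x_J,\qquad (Mu)_J=s_J+O(t^2).$$

So there is a vector $\tilde u=u+O(t^2)$ in the subspace defined by $\tilde u_N=0$ and $(M\tilde u)_B=0$. It satisfies

$$|\tilde u|^2=\tilde u_J^T(M\tilde u)_J=x_J^Ts_J+O(t^3)=O(t^2).$$

Since $|u|=|\tilde u|+O(t^2)$, the first estimate follows.

This argument uses only (1) and the upper bounds $v_i=O(t^{a_i})$ and $\theta=O(t^2)$. By (5) and (6), the direction $d$ obeys the same bounds. Hence the first estimate also holds at $z+d$ and $z-d$, with error $O(t^3)$. Subtracting these two estimates gives

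$$2\langle u,d_u\rangle=\sum_{j\in J}g_j+O(t^3)=\gamma\nu\theta-x_J^Ts_J+O(t^3).\qquad\square$$

**Theorem 5.** *Let $\nu\ge1$ and $\sigma\in(0,1)$. There is a constant $c=c(M,q,\sigma)>0$ such that every Newton run in $\mathcal W(\sigma)$ satisfies*

$$\theta_k\ \ge\ c\,\Big(1+\frac1{\sqrt{\nu+1}}\Big)^{-2k}\qquad\text{for all }k.$$

*In particular, $\theta_k\le\varepsilon$ requires $k\ge\frac12\sqrt{\nu+1}\,\ln(1/\varepsilon)-O(1)$.*

*Proof.* Consider a step $z^+=z+\alpha d$ between two points of $\mathcal W(\sigma)$. For $j\in J$, (6) gives

$$x_j^+/x_j+s_j^+/s_j=2-\alpha+\alpha\gamma\theta/w_j\ge1.$$

By Lemma 2, the left side is $O(\sqrt{\theta^+/\theta})$. So there is a constant $c_1>0$ with

$$\theta^+\ge c_1\theta.\tag{12}$$

Put $U=|u|$. By Lemma 4, there is a constant $\bar\theta\in(0,1]$ such that $U\asymp\sqrt\theta$ for $\theta\le\bar\theta$. Suppose that $\theta\le\bar\theta$, and let $d_h$ be the derivative of $h$ along $d$. By (11), the equation $g_0=\gamma\theta-w_0$ reads

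$$h\,d_\tau+\tau d_h-2\langle u,d_u\rangle=\gamma\theta-\tau h+U^2.$$

Since $h$ is linear, Lemma 4 turns this into

$$\frac{\tau^+}\tau+\frac{h^+}h=2-\alpha+\frac{\alpha\gamma(\nu+1)\theta}{\tau h}+O(\sqrt\theta).\tag{13}$$

The Cauchy–Schwarz inequality gives $UU^+\ge\langle u,u+\alpha d_u\rangle$. Using Lemma 4 again,

$$\frac{2U^+}U\ge2-\alpha+\frac{\alpha\gamma\nu\theta}{U^2}-O(\sqrt\theta).\tag{14}$$

Subtract $\nu$ times (13) from $\nu+1$ times (14). The terms containing $\gamma$ leave a nonnegative difference, because $\tau h>U^2$. Since $2-\alpha\ge1$, there is a constant $K$ such that

$$\nu\Big(\frac{\tau^+}\tau+\frac{h^+}h\Big)+1\le2(\nu+1)\frac{U^+}U+K\sqrt\theta.\tag{15}$$

This inequality contains neither $\alpha$ nor $\gamma$. Decrease $\bar\theta$ so that $K\sqrt{\bar\theta}\le1/2$.

One of $\tau,h$ is $\asymp\theta$; let $\varphi$ be the ratio of its new value to its old one. The other is $\asymp1$; let $\psi$ be its ratio. The definition of $\rho$ gives

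$$Z:=\nu\rho+\nu+1=2(\nu+1)\sqrt\rho.$$

Put $\eta=\nu\rho/Z$, and note that $\eta<1/2$. By the weighted arithmetic-geometric mean inequality,

$$\nu\varphi+\nu\psi+1\ge Z(\varphi/\rho)^\eta\,\psi^{\nu/Z}.$$

The left side of (15) is at least one, so (15) implies

$$(1-K\sqrt\theta)\,(\varphi/\rho)^\eta\,\psi^{\nu/Z}\le\frac{U^+}{U\sqrt\rho}.\tag{16}$$

Now fix $k$. Let $l\le k$ be the last index with $\theta_l\ge\bar\theta\rho^l$; the index $0$ qualifies. If $l=k$, we are done. Otherwise $\theta_{l+1}\ge c_1\bar\theta\rho^l$ by (12), and $\theta_i<\bar\theta\rho^i$ for $l<i\le k$.

Multiply (16) over the steps from $z^{l+1}$ to $z^k$. The product of the factors $1-K\sqrt{\theta_i}$ is at least $\prod_{i\ge1}(1-\rho^{i/2}/2)>0$, and the other factors telescope. With

$$R=\frac{\theta_k}{\theta_{l+1}\,\rho^{\,k-l-1}},$$

we obtain $R^\eta=O(R^{1/2})$. As $\eta<1/2$, $R$ is bounded below by a positive constant, and so $\theta_k\ge c\rho^k$. The last assertion follows from $\ln(1/\rho)\le2/\sqrt{\nu+1}$. □

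A run cannot avoid this bound by terminating. A step that reaches $\theta=0$ with $w\ge0$ has $\gamma=0$, $\alpha=1$ and $p=0$. All shorter steps would then stay in $\mathcal W(\sigma)$, contrary to (12).

In the infeasible case, the bound also limits the accuracy of $x$ as a Farkas certificate. Every $y\ge0$ with $M^Ty\le0$ has $y_J=0$, while $x_J\asymp\sqrt\theta$. By Hoffman's bound, $x$ violates $M^Tx\le0$ by at least a constant times $\sqrt\theta$.

We next show that $\rho$ is the exact constant for each individual problem.

**Theorem 6.** *Let $\nu\ge1$ and $\rho<\gamma<1$. For some $\sigma>0$ there is an infinite Newton run in $\mathcal W(\sigma)$ with $\theta_{k+1}=\gamma\theta_k$ for all large $k$.*

*Proof.* Put $\lambda=\gamma^{-1/2}$, so that $0<\lambda-1<1/\sqrt{\nu+1}$. In scaled variables, a full Newton step with parameter $\gamma$ is the map $T(\hat v,t)=(\hat v^+,t/\lambda)$ defined by

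$$C(t/\lambda)\hat v^+=\ell(t/\lambda),\qquad \lambda^{-a}\hat s_j\hat x_j^++\lambda^{a-2}\hat x_j\hat s_j^+=\lambda^{-2}+\hat x_j\hat s_j\quad(1\le j\le n),\tag{17}$$

where $a$ is the order of $x_j$. We regard $T$ as a map on the set $\{(\hat v,t):C(t)\hat v=\ell(t)\}$. By Lemma 3(i), this set is a smooth manifold, also at $t=0$. By Lemma 3(ii), $\ker C(0)$ is preserved when the coordinates of each order are multiplied by a common factor. Hence (17) is nonsingular at $t=0$, and $T$ is smooth nearby, wherever $H(\hat v,0)$ is nonsingular.

By the proof of Theorem 1, predictor steps followed by repeated correctors give finite runs whose endpoints have $\theta\to0$ and $w/\theta\to e$. A subsequence of the scaled endpoints converges to a point $(\hat v^*,0)$ with $\hat v^*>0$ and $\hat x^*\circ\hat s^*=e$. By Lemma 3(iii), $H(\hat v^*,0)$ is nonsingular.

We compute the orbit of this point. For $\xi\ge1$, let $\hat v[\xi]$ be $\hat v^*$ with its coordinates of order one multiplied by $\xi$. It satisfies $C(0)\hat v=\ell(0)$. The matrix $H(\hat v[\xi],0)$ is nonsingular, being a row scaling of $H(\hat v^*,0)$. Substitution in (17) gives

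$$T(\hat v[\xi],0)=(\hat v[\xi^+],0),\qquad \xi^+=\frac12\Big(\lambda\xi+\frac1{\lambda\xi}\Big).$$

Since $1<\lambda<2$, this recursion is an increasing contraction of $[1,\infty)$. From $\xi=1$ it increases to the fixed point $\xi_\infty$, where

$$\xi_\infty^2=\frac1{1-(\lambda-1)^2}<\frac{\nu+1}\nu.$$

The ratios $w_j/\theta$ extend continuously to $t=0$, as $\hat x_j\hat s_j$ for $j\ge1$ and as $n+1-\hat x^T\hat s$ for $j=0$. Along the orbit, the former are at least $1$ and the latter is at least $\nu+1-\nu\xi_\infty^2>0$.

We claim that the fixed point $(\hat v[\xi_\infty],0)$ is attracting. Let $y\in\ker C(0)$ be a tangent vector within $t=0$, and let $y^+$ be its image under the derivative of $T$. Differentiating (17) shows that the vector with coordinates

$$\lambda^{-a_i}y_i^+-(1-\lambda^{a_i-2})\,y_i$$

is annihilated by the last $n$ rows of $H(\hat v[\xi_\infty],0)$. It also lies in $\ker C(0)$, so it is zero. Thus the coordinates of orders $0$, $1$ and $2$ are multiplied by $1-\lambda^{-2}$, $\lambda-1$ and $0$, respectively. The remaining eigenvalue, which belongs to $t$, is $1/\lambda$. All eigenvalues lie in $[0,1)$, which proves the claim.

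The fixed point therefore has a forward-invariant open neighborhood on which $\hat v$ and $w/\theta$ are bounded below by a positive constant. The orbit of $(\hat v^*,0)$ enters this neighborhood after finitely many steps. By continuity, so does the orbit of a sufficiently close endpoint of one of our finite runs, with $\hat v$ and $w/\theta$ positive along the way. Continuing that run by $T$ proves the theorem. □

On a simple problem, a lower bound holds from the first step and needs no neighborhood.

**Proposition 7.** *Let $n\ge2$, $M=\mathrm{Diag}(1,\dots,1,0)$ and $q=(0,\dots,0,-1)^T$. This problem is infeasible, and every Newton run with $\theta_k\le\varepsilon$ has*

$$k\ge\sqrt{(n-1)/8}\;\ln(1/\varepsilon).$$

*Proof.* Infeasibility is clear from the last row. For $j<n$ we have $r_j=0$, so $s_j=x_j$, and (6) reads $2x_j(d_x)_j=\gamma\theta-x_j^2$. These coordinates therefore share a value $\xi\sqrt\theta$, with $\xi=1$ at the start.

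For one step put $\lambda=(\theta/\theta^+)^{1/2}\ge1$, so that $\lambda^{-2}=1-\alpha+\alpha\gamma$. If $\xi\ge1$, then

$$\xi^+=\frac\lambda2\Big((2-\alpha)\xi+\frac{\alpha\gamma}\xi\Big)\ge\frac12\Big(\lambda\xi+\frac1{\lambda\xi}\Big)\ge\cosh(\ln\lambda)\ge1.$$

By induction this holds at every step. Positivity and (3) give $(n-1)(\xi^+)^2<n+1$. Hence $\sinh^2(\ln\lambda)<2/(n-1)$, and so $\ln(\theta/\theta^+)<\sqrt{8/(n-1)}$. □

## 5 Quadratic convergence

Let $z\in\mathcal N(1/4)$ and $\omega=x\circ s/\theta$. By Lemma 3(iii), the equation $\Phi(\hat v(t),t)=(0,\omega)$ defines a smooth local curve through the scaled point. Then $v(t)=D(t)\hat v(t)$ is the curve in $\mathcal A$ through $z$ on which $\theta=t^2$ and $x\circ s=t^2\omega$.

Each derivative of $\hat v$ equals $H^{-1}$ applied to a fixed polynomial in $t$, $\hat v$ and lower derivatives. By induction, uniformly in $z$,

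$$\frac{d^i\hat v}{dt^i}=O(1)\quad\text{and}\quad\frac{d^iv}{dt^i}=O(1)\qquad(i=1,2,3).\tag{18}$$

If $\nu=0$, then $\Phi$ and $D$ are polynomials in $\theta$, and the same argument gives $dv/d\theta=O(1)$. In all cases, the $v$-part of the predictor direction is $-\theta\,dv/d\theta$.

**Theorem 8.** *If $\nu=0$, the predictor-corrector method converges quadratically. If $\nu\ge1$, the number $k(\varepsilon)$ of iterations it needs to reach $\theta\le\varepsilon$ satisfies*

$$\tfrac14\sqrt\nu\,\ln(1/\varepsilon)-O(1)\le k(\varepsilon)\le2\sqrt\nu\,\ln(1/\varepsilon)+O(1).$$

*Proof.* If $\nu=0$, the predictor direction is $O(\theta)$, so $p=O(\theta^2)$. Then (8) gives $\theta^+\le4\|p\|=O(\theta^2)$.

Let $\nu\ge1$. An iteration consists of two Newton steps in $\mathcal W(1/2)$, so Theorem 5 gives the lower bound. By (18), the predictor direction has coordinates $v_i(-a_i/2+O(t))$. Thus $p_j=w_j/4+O(t^3)$ for $j\in J$, and $p_j=O(t^3)$ for $j\in B\cup N$. For small $\theta$ we then have $p_0<0$. Since $w_j\le5\theta/4$, the first inequality in (7) gives $\|p\|\le\nu\theta/2$ for small $\theta$. So (8) holds for $\alpha\le1/(2\sqrt\nu)$, which proves the upper bound. □

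When $\nu\ge1$, quadratic convergence can be recovered by expanding in $\sqrt\theta$, as was done for solvable problems in [12, 13]. Put $(b_1,b_2,b_3)=(-2,1,0)$. For $i=1,2,3$, let $z^{(i)}$ be the direction parallel to $\mathcal A$ with

$$\theta^{(i)}=b_i\theta,\qquad s\circ x^{(i)}+x\circ s^{(i)}=b_i\,x\circ s-\sum_{l=1}^{i-1}x^{(l)}\circ s^{(i-l)}.$$

These systems have the same matrix as (6), and they require no knowledge of $J$. The direction $z^{(1)}$ is twice the predictor direction. Follow the arc

$$z(\alpha)=z+\alpha z^{(1)}+\alpha^2z^{(2)}+\alpha^3z^{(3)},\qquad 0\le\alpha\le1,$$

for as long as it stays in $\mathcal N(1/2)$. The *cubic method* takes this point or the ordinary predictor point, whichever has the smaller $\theta$. It stops if $\theta=0$, and otherwise applies the corrector.

**Theorem 9.** *On every monotone (LCP), feasible or not, the cubic method satisfies the iteration bound of Theorem 1 and converges quadratically.*

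*Proof.* The method reduces $\theta$ at least as much as the ordinary predictor does, so the bound of Theorem 1 holds.

The $z^{(i)}$ are the Taylor coefficients in $\alpha$ of the curve above, evaluated at the parameter $(1-\alpha)t$. By (18), $z^{(i)}=O(t^i)$. We have $\theta(\alpha)=(1-\alpha)^2\theta$, and $x(\alpha)\circ s(\alpha)-(1-\alpha)^2x\circ s$ consists of the terms $\alpha^{i+l}x^{(i)}\circ s^{(l)}$ with $i+l\ge4$. Together with (3), this gives a constant $K'$ such that

$$\|w(\alpha)-(1-\alpha)^2w\|\le K'\theta^2\qquad(0\le\alpha\le1).$$

The arc therefore stays in $\mathcal N(1/2)$ while $\theta(\alpha)>4K'\theta^2$. Hence $\theta^+\le4K'\theta^2$. □

If (LCP) is infeasible, then $B\ne\emptyset$, and Lemma 2 gives $\tau\asymp\theta$ and $\|x/\tau\|\asymp1/\theta$. All the rates above are therefore also rates of divergence of the original variables.

Finally, we compute $\nu$ for a convex quadratic program

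$$(QP)\qquad\text{minimize }\ \tfrac12y^TQy+c^Ty\quad\text{subject to }\ Ay\ge b,\ \ y\ge0$$

that has no optimal solution. Its optimality conditions form an infeasible (LCP) with

$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Let $G=\binom IA$, and let $\mathcal K=\{y:Gy\ge0\}$ be the recession cone of the constraints. By (10), a point of $\mathcal S$ consists of any $y\in\mathcal K\cap\ker Q$ and any multiplier vector $\mu\ge0$ with $G^T\mu=0$. Its $j$th complementary pair is formed by $(Gy)_j$ and $\mu_j$.

By Farkas' lemma, $\mu_j$ can be positive exactly when $(Gy)_j$ vanishes on all of $\mathcal K$. Thus $\nu$ counts the inequalities in $Gy\ge0$ that are strict somewhere on $\mathcal K$ but nowhere on $\mathcal K\cap\ker Q$. It is zero exactly when $\ker Q$ meets the relative interior of $\mathcal K$. This gives the precise extent to which the infeasibility result of [15] carries over to quadratic programs.

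**Corollary 10.** *Suppose that (QP) has no optimal solution. The predictor-corrector method drives $\tau$ to zero quadratically if and only if $\ker Q$ meets the relative interior of $\mathcal K$. This always holds for $Q=0$. For positive definite $Q$ it holds only when $\mathcal K=\{0\}$. When it fails, the infimum of $\liminf_k\tau_k^{1/k}$ over all infinite Newton runs that stay in some $\mathcal W(\sigma)$ is exactly $(1+1/\sqrt{\nu+1})^{-2}$. The cubic method drives $\tau$ to zero quadratically in every case.* □
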